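\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LIN}{\mathrm{LIN}}

\title{Instance-Optimal Gaussian Process Surrogates\\ for Optimization and Posterior Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many noise-free evaluations are needed to approximate a given posterior, or to optimize a given objective, when only a bound $B$ on a reproducing kernel Hilbert space norm is known. We introduce a sequential design that draws each point from a tilted version of the current surrogate posterior and decides by itself when to stop. For every bounded kernel and every prior, its expected Kullback--Leibler error is at most a prescribed $\eps^2$. For Mat\'ern kernels, we give a formula for the cost of each individual posterior. We prove that no valid algorithm, even a randomized one tailored to that posterior, improves on our design by more than a factor of order $\log(B/\eps)$. For smoothness $\nu>2$ and posteriors concentrating at a nondegenerate mode, the design uses $\mathcal{O}(\log\log B)$ evaluations. This is optimal, whereas non-adaptive designs need a power of $B$. For optimization, we prove that the classical GP-UCB algorithm is instance-optimal up to a logarithm, and that for $\nu>2$ it converges doubly exponentially at nondegenerate maxima. For both tasks we also prove instance optimality for general kernels, against deterministic algorithms that use arbitrary linear measurements and are valid on a larger ball.
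\end{abstract}

\section{Introduction}
Gaussian process surrogates replace an expensive function by an interpolant and an estimate of its error. They are a standard tool in global optimization \cite{bull,srinivas} and in Bayesian inference with expensive likelihoods \cite{stuart}. In both tasks the central question is where to evaluate the function.

Kim and Sanz-Alonso \cite{kim} proposed to combine optimization iterates with uniformly sampled points. The iterates are meant to resolve the posterior near its mode, and the random points to capture its global shape. Their experiments support this idea. Their error bounds, however, use only the random points, and the constant in their posterior bound grows exponentially with the norm of the log-posterior. More generally, the worst-case rates for simple regret and for posterior approximation are already attained by space-filling designs. Such rates cannot explain why adaptive designs help, or identify the best one.

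This paper compares algorithms on each target separately. The benchmark is the cost of the best algorithm for that target, among all algorithms that are accurate on the whole norm ball. The benchmark may thus guess the target in advance and only has to verify its guess. We show that simple Gaussian process algorithms, which know nothing about the target beyond the norm bound, meet this benchmark up to a logarithmic factor.

\subsection{Main Contributions}
\begin{itemize}
\item We introduce tilted random exploration (GP-TRE). Theorem \ref{thm:tre} bounds its error and its cost for every bounded kernel and every prior. The constants are absolute, however concentrated the posterior is.
\item Theorem \ref{thm:main}, our main result, determines the cost of each posterior for Mat\'ern kernels up to one logarithm, and shows that GP-TRE attains it. Corollary \ref{cor:minimax} gives the minimax cost up to constants, jointly in $B$ and $\eps$.
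\item Theorem \ref{thm:regular} shows that for concentrated regular posteriors, adaptivity reduces the cost from a power of $B$ to exactly order $\log\log B$.
\item Theorems \ref{thm:ucb} and \ref{thm:ucbmatern} establish instance optimality of GP-UCB. Theorem \ref{thm:general} shows that \emph{maximum a posteriori} (MAP) optimization followed by suitable random exploration is instance-optimal for every H\"older continuous kernel, in the sense specified there.
\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} states the problems and the benchmarks, and Section \ref{sec:related} reviews related work. Section \ref{sec:opt} treats optimization and Section \ref{sec:post} treats posterior approximation. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Statement}
Let $k$ be a kernel on $\X$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\Hk$. We write $\|\cdot\|$ for its norm and set $\varphi(x)=k(x,\cdot)$. Unless stated otherwise, $\X$ is a compact metric space and $k$ is continuous. Algorithms are given a norm bound $B$ and an accuracy $\eps$.

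In \emph{optimization} the target is $f\in\Hk$ with $\|f\|\le B$. We write $\Delta(x)=\max f-f(x)$, seek a point with $\Delta(x)\le\eps$, and assume $0<\eps\le B/16$.

In \emph{posterior approximation} we are also given a prior probability measure $\pi^0$ on $\X$. For bounded measurable $W$, set
\[
Z_W=\int e^W\,d\pi^0,\qquad d\pi^W=Z_W^{-1}e^W\,d\pi^0 .
\]
The target is $V\in\Hk$ with $\|V\|\le B$, and we seek to approximate $\pi=\pi^V$. The setting of \cite{kim} corresponds to a uniform $\pi^0$ on a cube. Unless stated otherwise, $B\ge2$ and $0<\eps<1/16$. In applications $B$ grows with the amount of data, so the dependence on $B$ matters as much as that on $\eps$. The Hellinger distance is normalized by $d_H^2(p,q)=\frac12\int(\sqrt{dp}-\sqrt{dq})^2$, so that $2d_H^2(p,q)\le\KL(p\,\|\,q)$.

\subsection{Gaussian Process Surrogates}
For a finite-dimensional subspace $E\subset\Hk$ with orthogonal projection $P_E$, let
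\[
\sigma_E(x)=\|\varphi(x)-P_E\varphi(x)\|=\sup\{g(x):g\perp E,\ \|g\|\le1\}.
\]
After evaluating $V$ at $x_1,\dots,x_t$, the Gaussian process mean and standard deviation are $\mu_t=P_EV$ and $\sigma_t=\sigma_E$, where $E=\mathrm{span}\{\varphi(x_1),\dots,\varphi(x_t)\}$. The residual $h_t=V-\mu_t$ satisfies the standard relations
\begin{equation}\label{eq:gp}
|h_t|\le B\sigma_t,\qquad \|h_t\|^2-\|h_{t+1}\|^2=\frac{h_t(x_{t+1})^2}{\sigma_t(x_{t+1})^2}\quad\text{if }\sigma_t(x_{t+1})>0.
\end{equation}
They follow from Cauchy--Schwarz and from one Gram--Schmidt step. We use the same notation when the target is $f$.

\subsection{Performance Metric}
The cost $T$ of a run is its number of evaluations of the target. An algorithm may be adaptive and randomized. It is \emph{valid} if, for every target of norm at most $B$, its output satisfies
\[
\mathbb{P}(\Delta(\hat x)\le\eps)\ge3/4\quad\text{(optimization)},\qquad
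\E\, d_H^2(\hat\pi,\pi)\le\eps^2\quad\text{(posterior approximation)}.
\]
We use two benchmarks, for $V$ and likewise for $f$.
\begin{itemize}
\item $\OPT(V)$ is the infimum, over valid algorithms, of the expected cost on $V$.
\item $\LIN_R(V)$ is the least number of measurements made on $V$ by a deterministic algorithm that has error at most $\eps$ (in $\Delta$ or in $d_H$) on all targets of norm at most $R$. Its measurements may be arbitrary bounded linear functionals, chosen adaptively.
\end{itemize}
In both benchmarks the competing algorithm may depend on the target.

\subsection{Choice of Kernel}
By the \emph{Mat\'ern setting} we mean that $\X=[0,1]^d$ and $k$ is a Mat\'ern kernel of smoothness $\nu>0$. Its spectral density is comparable to $(1+|\xi|^2)^{-\nu-d/2}$. Hence $\Hk$ is the Sobolev space of order $\nu+d/2$ \cite{wendland}, which embeds in $C^\alpha$ for every non-integer $\alpha\le\nu$. We write $\ell_Q$ for the side of a cube $Q$. Dyadic cubes are taken half-open, except at the upper boundary of $\X$, so that each generation partitions $\X$.

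For $\nu>2$, fix a sufficiently small constant $b>0$. The class $\mathcal R(B)$ of \emph{regular targets} consists of all $V$ with $\|V\|\le B/2$ such that, for some $x^*\in[1/4,3/4]^d$,
\[
V(x)\le V(x^*)-bB|x-x^*|^2\qquad\text{for all }x\in\X.
\]
Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $k$ and $b$.

\section{Related Work}\label{sec:related}
\subsection{Existing Bounds: Optimization}
Bull \cite{bull} identified $T^{-\nu/d}$ as the minimax simple regret for Mat\'ern kernels, and \cite{kim} nearly attains it by random exploration. Iwazaki \cite{iwazaki} proved that GP-UCB itself is minimax optimal up to logarithms. Liu \cite{liu} proved that its cumulative regret is bounded at the critical smoothness $\nu=d$. See \cite{wangts} and its references for Thompson sampling and expected improvement. These guarantees concern the worst case over a ball.

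The closest instance-dependent theory is that of Bachoc, Cesari and Gerchinovitz \cite{bachoc}. They characterize the cost of certified Lipschitz optimization up to a logarithm, using a partitioning algorithm, and our benchmark follows their point of view. Shekhar and Javidi \cite{shekhar} give instance-dependent bounds for noisy Mat\'ern bandits. Under a Gaussian process prior, de Freitas, Smola and Zoghi \cite{defreitas} obtain nearly exponential convergence at nondegenerate maxima with a branch and bound method.

\subsection{Existing Bounds: Posterior Approximation}
Stuart and Teckentrup \cite{stuart} bound the Hellinger error in terms of the fill-distance. For Mat\'ern kernels, \cite{kim} deduces the rate $T^{-\nu/d-1/2+\delta}$ for every $\delta>0$. Helin, Stuart, Teckentrup and Zygalakis \cite{helin} show that the surrogate error should be weighted by the posterior, which is unknown when the design is chosen. Holzm\"uller and Bach \cite{hb} obtain worst-case rates on $C^m$ balls that track the radius.

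Many sequential designs weight predictive uncertainty by the current surrogate posterior \cite{kandasamy,wangli}, including a randomized rule in \cite{jarvenpaa}. Kanagawa and Hennig \cite{kanagawa} prove convergence rates for related quadrature rules, without showing a gain from adaptivity. To our knowledge, none of these rules has been shown to be instance-optimal.

\subsection{Origin of the Tools}
The quantity $\N(w)$ below is a weighted form of the eluder dimension \cite{russo}. We bound it by a determinant argument of the kind used in \cite{srinivas,devore}. Sampling in proportion to the predictive variance is randomly pivoted Cholesky \cite{chen}, and our use of the identity in \eqref{eq:gp} parallels the analysis of the randomized Kaczmarz method \cite{strohmer}. Dyadic partitions adapted to a measure go back to Birman and Solomyak \cite{birman}. Our lower bounds use the classical technique of hiding bumps, as in \cite{bull}.

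\section{Instance Optimality of GP-UCB}\label{sec:opt}
\subsection{How Many Queries Can Be Informative?}
Let $w:\X\to[0,\infty)$ be a tolerance. A sequence $x_1,\dots,x_n$ is \emph{$w$-independent} if $\sigma_{t-1}(x_t)>w(x_t)$ for all $t\le n$. Let $\N(w)$ be the supremum of the lengths of such sequences. Removing design points increases the standard deviation, so subsequences of $w$-independent sequences are $w$-independent.

For a positive semidefinite trace-class operator $A$ on $\Hk$, set
\[
\sigma_A(x)=\|(I+A)^{-1/2}\varphi(x)\|=\sup\{g(x):\langle g,(I+A)g\rangle\le1\}.
\]
\begin{proposition}\label{prop:det}
Suppose that $w\ge\kappa\sigma_A$ on $S\subset\X$, where $\kappa>1$. Then every $w$-independent sequence in $S$ has length at most $\log\det(I+A)/(2\log\kappa)$.
\end{proposition}
The algorithms never use $w$ or $A$. In the analysis we may therefore choose both with full knowledge of the target.

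\subsection{Instance-Dependent Bounds}
\begin{algorithm}[H]
\caption{GP-UCB with a stopping rule.}\label{alg:ucb}
\begin{algorithmic}[1]
\STATE {\bf Input}: Kernel $k$; norm bound $B$; accuracy $\eps$.
\FOR{$t=1,2,\dots$}
\STATE Choose a maximizer $x_t$ of $\mu_{t-1}+B\sigma_{t-1}$, with maximum value $U_t$.
\STATE Evaluate $f(x_t)$. If $U_t\le f(x_t)+\eps$, stop and {\bf output} $x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
By \eqref{eq:gp} we have $U_t\ge\max f$, so the output always satisfies $\Delta(x_t)\le\eps$.

\begin{theorem}\label{thm:ucb}
(a) For every kernel and every $f$ with $\|f\|\le B$, GP-UCB has cost
\[
T\le1+2\bigl(1+\LIN_{9B}(f)\bigr)\log_2(8B/\eps).
\]
(b) For $B=3$ and a sequence of accuracies $\eps\to0$, there are kernels and families of targets with the following properties. Each target has $\LIN_{9B}(f)\le3$, using only function values. Every valid algorithm has $\E T\ge c\log(1/\eps)/\log\log(1/\eps)$ on one of the targets, where $c>0$ is absolute.
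\end{theorem}
\begin{remark}
Part (b) shows that no algorithm improves the factor in (a) by more than $\log\log(1/\eps)$. Some enlargement of the ball is needed in (a): if $\|f\|=R$, the single measurement $\langle f,\cdot\rangle$ identifies $f$ in the ball of radius $R$.
\end{remark}

For Mat\'ern kernels we can compare with randomized algorithms on the same ball. Define
\begin{equation}\label{eq:Nf}
N_f(B)=\#\bigl\{Q\text{ dyadic}:\ B\ell_Q^\nu>\eps+\inf\nolimits_Q\Delta\bigr\}.
\end{equation}
\begin{theorem}\label{thm:ucbmatern}
Consider GP-UCB in the Mat\'ern setting.

(a) If $\|f\|\le B/2$, then $T\lesssim1+N_f(B)\lesssim\bigl(1+\OPT(f)\bigr)\log(B/\eps)$.

(b) If $\nu>2$ and $f\in\mathcal R(B)$, then $T\lesssim\log\log(B/\eps)$. For large $B/\eps$, every valid algorithm has $\E T\gtrsim\log\log(B/\eps)$ on some $f\in\mathcal R(B)$.
\end{theorem}
\begin{remark}
The iterates of GP-UCB do not depend on $\eps$. Under (b), its simple regret after $T$ steps is therefore at most $B\exp(-e^{cT})$ for large $T$.
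\end{remark}

\section{Tilted Random Exploration for Bayesian Inference}\label{sec:post}
\subsection{The Algorithm and Its Guarantee}
Let $\pi_t=\pi^{\mu_t}$ denote the surrogate posterior, and set
\[
\psi(u)=e^u-1-u.
\]
Our algorithm draws design points from $\pi_t$ tilted by $\psi(B\sigma_t)$. Where $B\sigma_t$ is large, this density behaves like the exponentiated upper confidence bound $e^{\mu_t+B\sigma_t}$, so the algorithm searches for missed mass. Where $B\sigma_t$ is small, it behaves like $\sigma_t^2e^{\mu_t}$, so the algorithm refines the bulk of the posterior.

\begin{algorithm}[H]
\caption{GP-TRE.}\label{alg:tre}
\begin{algorithmic}[1]
\STATE {\bf Input}: Kernel $k$; prior $\pi^0$; norm bound $B$; accuracy $\eps$.
\FOR{$t=0,1,\dots$}
\STATE Draw $x$ from the distribution proportional to $e^{\mu_t}\bigl(\eps^2+\psi(B\sigma_t)\bigr)\,d\pi^0$.
\STATE With probability $\eps^2/\bigl(\eps^2+\psi(B\sigma_t(x))\bigr)$, set $T=t$, stop and {\bf output} $\pi_T$.
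\STATE Otherwise set $x_{t+1}=x$, evaluate $V(x_{t+1})$, and update $\mu_{t+1}$ and $\sigma_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
Each iteration needs one draw from an explicit unnormalized density, and this draw requires no evaluation of $V$.

\begin{theorem}\label{thm:tre}
Let $\X$ be any measurable space, and let $k$ be measurable with $k(x,x)\le1$ and $\Hk$ separable. Let $\pi^0$ be any prior, $B>0$ and $0<\eps\le1$. If $\|V\|\le B$, then GP-TRE stops almost surely and
\[
\E\,\KL(\pi_T\,\|\,\pi)\le\eps^2,\qquad
\E T\le\inf_{w}\Bigl\{\N(w)+\frac4{\eps^2}\int\psi(2Bw)\,d\pi\Bigr\},
\]
where the infimum is over measurable $w\ge0$. In particular, GP-TRE is valid.
\end{theorem}

The integral is taken against the true posterior, which the algorithm does not know. This has the following consequence.

\begin{corollary}\label{cor:oracle}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L^2(\pi)$. In the setting of Theorem \ref{thm:tre},
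\[
\E T\le\N\Bigl(\frac1{2B}\Bigr)+34\sum_j\log\Bigl(1+\frac{B^2\lambda_j}{\eps^2}\Bigr).
\]
\end{corollary}
\begin{remark}
The first term does not depend on $\eps$. If $\lambda_j\asymp j^{-2s}$ with $s>1/2$, the second is of order $(B/\eps)^{1/s}$. This is the dimension of the best linear space that approximates the ball to accuracy $\eps$ in $L^2(\pi)$. Thus GP-TRE achieves the posterior-weighted accuracy advocated in \cite{helin} without knowing the posterior.
\end{remark}

\subsection{Instance Optimality for Mat\'ern Kernels}
Call a dyadic cube \emph{unresolved} if it is counted in
\begin{equation}\label{eq:NV}
N_V(B)=\#\bigl\{Q\text{ dyadic}:\ \pi(Q)\,\psi(B\ell_Q^\nu)>\eps^2\bigr\}.
\end{equation}
\begin{theorem}\label{thm:main}
Consider GP-TRE in the Mat\'ern setting, and let $\|V\|\le B/2$.

(a) For every prior,
\[
\E T\ \lesssim\ 1+N_V(B)\ \lesssim\ \bigl(1+\OPT(V)\bigr)\log(B/\eps).
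\]
The first inequality needs only $\|V\|\le B$.

(b) Let the prior be uniform. The logarithm can be removed if $\nu<1$ and $\|V\|\le c_0B$, where $c_0>0$ is a constant. For any $\nu$, it can also be removed once $\eps$ is below a threshold depending on $V$ and $B$.

The implied constants do not depend on $V$, $B$, $\eps$ or the prior.
\end{theorem}
\begin{remark}
Formula \eqref{eq:NV} makes precise the balance between local and global accuracy sought in \cite{kim}. If $\pi(Q)\ge\eps^2$, the condition is essentially $B\ell_Q^\nu\sqrt{\pi(Q)}>\eps$, the criterion for approximation in $L^2(\pi)$. If $\pi(Q)\ll\eps^2$, it is essentially $B\ell_Q^\nu>\log(\eps^2/\pi(Q))$, which has the form of the optimization criterion \eqref{eq:Nf}.
\end{remark}

\begin{corollary}\label{cor:minimax}
In the Mat\'ern setting, let $h\in(0,1)$ solve $h^d\psi(Bh^\nu)=\eps^2$. GP-TRE has $\E T\lesssim h^{-d}$ for every prior and all $\|V\|\le B$. For the uniform prior, $1+\OPT(0)\gtrsim h^{-d}$.
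\end{corollary}
\begin{remark}
If $\eps^2\le\psi(1)B^{-d/\nu}$, then $h^{-d}\asymp(B/\eps)^{2d/(2\nu+d)}$. An expected budget $n\ge CB^{d/\nu}$ therefore gives Hellinger error $\lesssim Bn^{-\nu/d-1/2}$. Compared with \cite{kim}, there is no loss in the exponent and the dependence on $B$ is linear. For fixed $\eps$ and $B\to\infty$, the minimax cost is of order $(B/\log B)^{d/\nu}$.
\end{remark}

\subsection{Concentrated Posteriors}
\begin{theorem}\label{thm:regular}
Consider the Mat\'ern setting with $\nu>2$ and the uniform prior. Fix $\eps$, on which constants may depend here, and let $B$ be large.
\begin{enumerate}
\item[(a)] GP-TRE has $\E T\lesssim\log\log B$ on every $V\in\mathcal R(B)$.
\item[(b)] Every valid algorithm has $\E T\gtrsim\log\log B$ on some $V\in\mathcal R(B)$.
\item[(c)] Every valid algorithm whose design does not depend on the observations has $\E T\gtrsim B^{d/(2\nu-2)}$.
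\item[(d)] Every $V\in\mathcal R(B)$ has $\OPT(V)\lesssim1$.
\end{enumerate}
\end{theorem}
\begin{remark}
By (b) and (d), when $\nu>2$ no algorithm is within a constant factor of $1+\OPT(V)$ for all $V$ and $B$. Some growing factor in Theorem \ref{thm:main}(a) is therefore unavoidable.
\end{remark}

\subsection{General Kernels: MAP Optimization Followed by Random Exploration}
Let $\X=[0,1]^d$ with the uniform prior. Let $k$ be any kernel satisfying $\|\varphi(x)-\varphi(y)\|\le L|x-y|^\alpha$ for some $L,\alpha>0$. We use the following theorem of Dolbeault and Cohen \cite{dolbeault}. There is an absolute constant $C_*$ with this property: for every finite measure $\rho$ on $\X$ and every $m$-dimensional $F\subset L^2(\rho)$, a randomized weighted least squares method uses at most $C_*m$ values of $u\in L^2(\rho)$ and returns $\tilde u$ with
\begin{equation}\label{eq:dc}
\E\|u-\tilde u\|_{L^2(\rho)}^2\le C_*\inf_{v\in F}\|u-v\|_{L^2(\rho)}^2 .
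\end{equation}
Set $\Lambda=C_0\log(B/\eps)$, where $C_0$ is a sufficiently large constant.

\begin{algorithm}[H]
\caption{Two-stage design.}\label{alg:two}
\begin{algorithmic}[1]
\STATE Run Algorithm \ref{alg:ucb} on $V$ with norm bound $\Lambda B$ and accuracy $\Lambda$. Let $\mu,\sigma$ be the functions used to select its last point.
\STATE Set $d\rho=Z_{\mu-B\sigma}^{-1}e^{\mu+B\sigma}d\pi^0$. Let $F$ be spanned by the eigenvectors of $\int\varphi\otimes\varphi\,d\rho$ with eigenvalue above $\eps^2/(C_*B^2)$.
\STATE Compute $\tilde V$ as in \eqref{eq:dc}, and clip it pointwise to $[\mu-B\sigma,\mu+B\sigma]$ to obtain $\hat V$.
\STATE {\bf Output}: $\pi^{\hat V}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
If $\|V\|\le B$, Algorithm \ref{alg:two} satisfies
\[
\E\,\KL(\pi^{\hat V}\,\|\,\pi)\le\eps^2,\qquad T\lesssim\bigl(1+\LIN_{9\Lambda B}(V)\bigr)\log B.
\]
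\end{theorem}
\begin{remark}
Up to these logarithms, a deterministic algorithm gains nothing from guessing $V$ in advance and measuring derivatives or integrals instead of values. The proof also shows that the optimization stage is necessary: measurements that certify the posterior also certify the MAP value to logarithmic accuracy, once one further measurement is added.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
This paper has determined, up to one logarithm, the number of evaluations needed for each individual posterior and each individual objective in a Mat\'ern space. GP-TRE and GP-UCB attain these costs without knowledge of the target. For general kernels, analogous guarantees hold against deterministic algorithms with arbitrary linear information on a larger ball.

The results assume a fixed kernel and a known norm bound. They count evaluations of the target, and not the work of sampling or maximizing surrogates. We have not tested the algorithms numerically. For $\nu>2$ and fixed accuracy, the best possible factor in Theorem \ref{thm:main}(a) lies between $\log\log B$ and $\log B$, and its exact order remains open.

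\begin{thebibliography}{99}
\bibitem{bachoc} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz, \emph{Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates}, NeurIPS, 2021.
\bibitem{birman} M.~Sh.~Birman and M.~Z.~Solomyak, \emph{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$}, Mat. Sb., 73 (1967).
\bibitem{bull} A.~D.~Bull, \emph{Convergence rates of efficient global optimization algorithms}, J. Mach. Learn. Res., 12 (2011).
\bibitem{chen} Y.~Chen, E.~N.~Epperly, J.~A.~Tropp, and R.~J.~Webber, \emph{Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations}, Comm. Pure Appl. Math., 78 (2025).
\bibitem{defreitas} N.~de~Freitas, A.~J.~Smola, and M.~Zoghi, \emph{Exponential regret bounds for Gaussian process bandits with deterministic observations}, ICML, 2012.
\bibitem{devore} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013).
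\bibitem{dolbeault} M.~Dolbeault and A.~Cohen, \emph{Optimal pointwise sampling for $L^2$ approximation}, J. Complexity, 68 (2022).
\bibitem{helin} T.~Helin, A.~M.~Stuart, A.~L.~Teckentrup, and K.~Zygalakis, \emph{Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures}, arXiv:2302.04518.
\bibitem{hb} D.~Holzm\"uller and F.~Bach, \emph{Convergence rates for non-log-concave sampling and log-partition estimation}, J. Mach. Learn. Res., 26 (2025).
\bibitem{iwazaki} S.~Iwazaki, \emph{Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits}, NeurIPS, 2025.
\bibitem{jarvenpaa} M.~J\"arvenp\"a\"a, M.~U.~Gutmann, A.~Pleska, A.~Vehtari, and P.~Marttinen, \emph{Efficient acquisition rules for model-based approximate Bayesian computation}, Bayesian Anal., 14 (2019).
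\bibitem{kanagawa} M.~Kanagawa and P.~Hennig, \emph{Convergence guarantees for adaptive Bayesian quadrature methods}, NeurIPS, 2019.
\bibitem{kandasamy} K.~Kandasamy, J.~Schneider, and B.~P\'oczos, \emph{Query efficient posterior estimation in scientific experiments via Bayesian active learning}, Artificial Intelligence, 243 (2017).
\bibitem{kim} H.~Kim and D.~Sanz-Alonso, \emph{Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration}, arXiv:2401.17037.
\bibitem{liu} Y.~Liu, \emph{Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness}, arXiv:2612.50813.
\bibitem{russo} D.~Russo and B.~Van~Roy, \emph{Eluder dimension and the sample complexity of optimistic exploration}, NeurIPS, 2013.
\bibitem{shekhar} S.~Shekhar and T.~Javidi, \emph{Instance dependent regret analysis of kernelized bandits}, ICML, 2022.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger, \emph{Gaussian process optimization in the bandit setting: No regret and experimental design}, ICML, 2010.
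\bibitem{strohmer} T.~Strohmer and R.~Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009).
\bibitem{stuart} A.~M.~Stuart and A.~L.~Teckentrup, \emph{Posterior consistency for Gaussian process approximations of Bayesian posterior distributions}, Math. Comp., 87 (2018).
\bibitem{wangli} H.~Wang and J.~Li, \emph{Adaptive Gaussian process approximation for Bayesian inference with expensive likelihood functions}, arXiv:1703.09930.
\bibitem{wangts} H.~Wang, Y.~Zheng, S.~Wang, and S.~H.~Ng, \emph{Convergence rates of Gaussian process Thompson sampling for efficient global optimization}, arXiv:2610.19925.
\bibitem{wendland} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2004.
\end{thebibliography}

\appendix
\section{Proofs}
We first prove the results for general kernels, then those for Mat\'ern kernels.

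\subsection{Optimization with General Kernels}
\begin{proof}[Proof of Proposition \ref{prop:det}]
Let $x_1,\dots,x_n\in S$ be $w$-independent. The parallelepiped spanned by the vectors $\varphi(x_t)$ has volume $\prod_t\sigma_{t-1}(x_t)>0$. It is the image under $(I+A)^{1/2}$ of a parallelepiped with edge lengths $\sigma_A(x_t)$. This operator multiplies $n$-dimensional volumes by at most the product of its $n$ largest singular values, which is at most $\det(I+A)^{1/2}$. Hadamard's inequality gives
\[
\kappa^n\prod_t\sigma_A(x_t)\le\prod_t\sigma_{t-1}(x_t)\le\det(I+A)^{1/2}\prod_t\sigma_A(x_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ucb}]
(a) Suppose GP-UCB does not stop at step $t$. Then $U_t-f(x_t)$ exceeds $\eps$, is at least $\Delta(x_t)$, and is at most $2B\sigma_{t-1}(x_t)$. Hence
\begin{equation}\label{eq:ucbN}
T\le1+\N(w),\qquad w=\frac{\Delta+\eps}{4B}.
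\end{equation}
Suppose a subspace $E$ satisfies $8B\sigma_E\le\Delta+\eps$. For $A=((8B/\eps)^2-1)P_E$ we have $\sigma_A^2\le\sigma_E^2+(\eps/8B)^2\le w^2/2$. Proposition \ref{prop:det} with $\kappa=\sqrt2$ shows that, for any $\eps\le B$,
\begin{equation}\label{eq:subspace}
8B\sigma_E\le\Delta+\eps\quad\Longrightarrow\quad T\le1+2\dim(E)\log_2(8B/\eps).
\end{equation}
Now run an algorithm attaining $n=\LIN_{9B}(f)$ on $f$, with output $\hat x$. Let $E$ be spanned by $\varphi(\hat x)$ and the representers of its $n$ measurements. If $g\perp E$ and $\|g\|\le8B$, the run on $f+g$ is identical. Hence $f(x)+g(x)\le f(\hat x)+\eps$ for all $x$. Maximizing over $g$ gives $8B\sigma_E\le\Delta+\eps$, and \eqref{eq:subspace} applies.

(b) Let $J\ge1$, $\X=\{\pm1\}^J\times\{-1,0,1\}$ and $a=C'J$, with $C'$ a large absolute constant. Put $s_j(x)=\sum_{i\le j}a^{-i}x_i$ and $s=s_{J+1}$. Define features
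\[
e_*=s^2/J,\qquad e_v=a^{-j-1}(s-s_j)\mathbf 1\{x_{1:j}=v\}\quad\text{for }v\in\{\pm1\}^j,\ 0\le j<J.
\]
Let $k(x,y)=\sum_e e(x)e(y)$, so that $k(x,x)\le1$. For $z\in\{\pm1\}^J$ set
\[
f_z=-e_*+\frac2J\sum_{j<J}z_{j+1}e_{z_{1:j}},\qquad \|f_z\|^2\le1+4/J\le9.
\]
Let $i$ be the first index at which $x$ differs from $z$, with $i=J$ if $x_{1:J}=z$. Telescoping the squares $(s(x)-s_j(z))^2$ gives
\begin{equation}\label{eq:tree}
Jf_z(x)=-(s(x)-s_i(z))^2+\sum_{j=1}^ia^{-2j}.
\end{equation}
So $(z,0)$ is the maximizer, and $\Delta(x)\ge a^{-2i}/J$ if $x_{1:J}\ne z$. Take $\eps=a^{-2J}/(2J)$, so that $\log(1/\eps)\asymp J\log J$ for $J\ge2$.

Suppose $g=\theta_*e_*+\sum_v\theta_ve_v$, with $\|\theta\|_2=\|g\|$, vanishes at the three points $(z,u)$. Then the quadratic
\[
t\mapsto\theta_*t^2/J+\sum_{j<J}\theta_{z_{1:j}}a^{-j-1}(t-s_j(z))
\]
has three roots and vanishes identically. For $x_{1:J}\neq z$, subtract its value at $s(x)$ from $g(x)$. Only terms with $j\ge i$ remain, so $|g(x)|\le C\|g\|a^{-2i-1}$. For $\|g\|\le10B$ and $C'$ large, this is at most $\Delta(x)$. Thus $(z,0)$ maximizes every function of norm at most $9B$ that agrees with $f_z$ at these three points. An algorithm that checks them, and evaluates all of $\X$ if they disagree, shows $\LIN_{9B}(f_z)\le3$.

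Finally draw $z$ uniformly. After each query $x$, reveal $z_{1:i}$, which determines $f_z(x)$ by \eqref{eq:tree}. Unrevealed digits remain uniform, so each query lengthens the known prefix by at most $2$ in conditional expectation. If a digit is still unknown at the end, the output is $\eps$-optimal with conditional probability at most $1/2$. A valid algorithm thus learns all $J$ digits with probability at least $1/2$. Hence $2\,\E T\ge J/2$.
\end{proof}

\subsection{Posterior Approximation with General Kernels}
The function $\psi(u)/u^2=\int_0^1(1-s)e^{su}ds$ is increasing on $\mathbb R$. Hence, for $u>0$,
\begin{equation}\label{eq:psi1}
\psi(v)\le(v/u)^2\psi(u)\quad(|v|\le u),\qquad \psi(v)\le\tfrac12v^2e^{\max(v,0)}\quad(v\in\mathbb R).
\end{equation}
In particular, $\psi(u)\le u^2$ on $[0,1]$, and $\psi(Ku)\ge K^2\psi(u)$ for $K\ge1$. For $u\ge0$ and $v\in\mathbb R$, we also have the elementary bounds
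\begin{equation}\label{eq:psi2}
e^u\psi(u)\le\psi(2u),\qquad 2\psi(u)\le(e^u-1)^2,\qquad e^v\le2+2\psi(v).
\end{equation}
For bounded $W$ and $g$, the inequality $\log y\le y-1$ gives
\begin{equation}\label{eq:kl}
\KL(\pi^W\,\|\,\pi^{W+g})=\log\int e^g\,d\pi^W-\int g\,d\pi^W\le\int\psi(g)\,d\pi^W .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tre}]
On the event $\{T\ge t\}$, set
\[
a_t=\Bigl(\eps^2+\int\psi(B\sigma_t)\,d\pi_t\Bigr)^{-1},\qquad e_t=\int\psi(h_t)\,d\pi_t .
\]
Given the past, the algorithm stops at step $t$ with probability $\eps^2a_t$. It continues with $x_{t+1}\in dx$ with probability $a_t\psi(B\sigma_t(x))\,\pi_t(dx)$. Since $a_t\ge(\eps^2+\psi(B))^{-1}$, it stops almost surely, and
\begin{equation}\label{eq:sum1}
\E\sum_{t=0}^Ta_t=\eps^{-2}.
\end{equation}
By \eqref{eq:gp} and \eqref{eq:psi1}, we have $\psi(h_t)\le\psi(B\sigma_t)h_t^2/(B\sigma_t)^2$ where $\sigma_t>0$, and $\psi(h_t)=0$ elsewhere. Thus $a_te_t$ is at most the conditional expectation of
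\[
\mathbf 1\{T>t\}\,\frac{h_t(x_{t+1})^2}{B^2\sigma_t(x_{t+1})^2}=\mathbf 1\{T>t\}\,\frac{\|h_t\|^2-\|h_{t+1}\|^2}{B^2}.
\]
These terms telescope, so
\begin{equation}\label{eq:sum2}
\E\sum_{t=0}^Ta_te_t\le\|V\|^2/B^2\le1.
\end{equation}
By \eqref{eq:kl},
\[
\E\,\KL(\pi_T\,\|\,\pi)\le\E e_T=\E\sum_{t=0}^T\eps^2a_te_t\le\eps^2 .
\]

Now fix $w$. The evaluations with $\sigma_t(x_{t+1})>w(x_{t+1})$ form a $w$-independent sequence, so there are at most $\N(w)$ of them. To count the others, note that by \eqref{eq:gp} and \eqref{eq:psi2},
\[
\frac{d\pi_t}{d\pi}=e^{-h_t}\int e^{h_t}d\pi_t\le2(1+e_t)\,e^{B\sigma_t}.
\]
The conditional probability that step $t$ makes an evaluation with $\sigma_t\le w$ is therefore
\[
a_t\int_{\{\sigma_t\le w\}}\psi(B\sigma_t)\,d\pi_t
\le2a_t(1+e_t)\int e^{Bw}\psi(Bw)\,d\pi
\le2a_t(1+e_t)\int\psi(2Bw)\,d\pi .
\]
Sum over $t$ using \eqref{eq:sum1} and \eqref{eq:sum2}, and note that $2(\eps^{-2}+1)\le4\eps^{-2}$.
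\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Let $A=(B/\eps)^2\int\varphi\otimes\varphi\,d\pi$. Then $\Gamma=\log\det(I+A)$ is the sum in the statement. Take $w=\min\{1/(2B),\sqrt2\sigma_A\}$. Splitting a $w$-independent sequence in two and using Proposition \ref{prop:det} gives $\N(w)\le\N(1/(2B))+\Gamma/\log2$. Since $2Bw\le1$,
\[
\frac4{\eps^2}\int\psi(2Bw)\,d\pi\le\frac{32B^2}{\eps^2}\int\sigma_A^2\,d\pi=32\operatorname{tr}\bigl(A(I+A)^{-1}\bigr)\le32\,\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Error.} By the choice of $F$, we have $\|V-P_FV\|^2_{L^2(\rho)}\le\eps^2/C_*$. Clipping does not increase the error, so $\E\|V-\hat V\|^2_{L^2(\rho)}\le\eps^2$. Moreover, $\max(V,\hat V)\le\mu+B\sigma$ and $Z_{\hat V}\ge Z_{\mu-B\sigma}$. Hence \eqref{eq:kl} and \eqref{eq:psi1} give $\KL(\pi^{\hat V}\,\|\,\pi)\le\frac12\|V-\hat V\|^2_{L^2(\rho)}$.

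\emph{The competitor's subspace.} A function $W$ with $\|W\|\le9\Lambda B$ is within $1$ of its maximum at all points within distance $(9L\Lambda B)^{-1/\alpha}$ of a maximizer. For $C_0$ large we thus have $\Lambda\ge9$ and
\begin{equation}\label{eq:laplace}
\log Z_W\ge\max W-C\log(\Lambda B)\ge\max W-\Lambda/4 .
\end{equation}
Run an algorithm attaining $n=\LIN_{9\Lambda B}(V)$ on $V$. Let $E$ be spanned by the representers of its measurements and by $\int\varphi\,d\pi$. Take $g\perp E$ with $\|g\|\le8\Lambda B$. The runs on $V\pm g$ coincide, so
\[
\Bigl(\int e^gd\pi\int e^{-g}d\pi\Bigr)^{-1/2}=1-d_H^2(\pi^{V+g},\pi^{V-g})\ge1-4\eps^2 .
\]
Both integrals are at least $1$ by Jensen's inequality, since $\int g\,d\pi=0$. Hence both are at most $1+9\eps^2$. Adding them gives $\int g^2d\pi\le18\eps^2$. Also, \eqref{eq:laplace} gives
\[
V+g\le\log Z_{V+g}+\Lambda/4\le\log(2Z_V)+\Lambda/4\le\max V+\Lambda .
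\]
With $\Delta=\max V-V$, this means $8\Lambda B\sigma_E\le\Delta+\Lambda$. By \eqref{eq:subspace}, the first stage costs at most $1+2(n+1)\log_2(8B)$.

\emph{The second stage.} The stopping rule gives $\mu+\Lambda B\sigma\le\max V+\Lambda$, so $(\Lambda-1)B\sigma\le\Delta+\Lambda$. Therefore $2B\sigma\le5$ on $\{\Delta\le\Lambda\}$, and $2B\sigma\le\Delta/2$ elsewhere. By \eqref{eq:laplace}, the density of $\pi$ is at most $e^{\Lambda/4-\Delta}$, so
\[
\int_{\{\Delta>\Lambda\}}e^{\Delta/2}d\pi\le e^{-\Lambda/4}\le1/2 .
\]
It follows that $Z_{\mu-B\sigma}\ge e^{-5}Z_V/2$ and $d\rho\le2e^5e^{2B\sigma}d\pi$. For $g\perp E$ with $\|g\|\le1$, we conclude that
\[
\int g^2d\rho\le2e^{10}\frac{18\eps^2}{(8\Lambda B)^2}+2e^5e^{-\Lambda/4}\le\frac{\eps^2}{C_*B^2},
\]
provided $C_0$ is large. By the min-max principle, $\dim F\le n+1$. The second stage thus costs at most $C_*(n+1)$.
\end{proof}

\subsection{Mat\'ern Kernels}
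A \emph{tree} $\mathcal T$ is a finite, possibly empty, family of dyadic cubes that is closed under taking ancestors. The maximal dyadic cubes outside $\mathcal T$ form a partition $\mathcal P$ of $\X$, with $|\mathcal P|=1+(2^d-1)|\mathcal T|$.

\begin{lemma}\label{lem:tree}
There is a constant $C_1$ such that, for every tree, the function $w$ equal to $C_1\ell_Q^\nu$ on each $Q\in\mathcal P$ satisfies $\N(w)\lesssim1+|\mathcal T|$.
\end{lemma}
\begin{proof}
Let $q=\lceil\nu\rceil$. Let $G_Q$ be the equispaced grid of $(q+1)^d$ points in $\overline Q$, with Lagrange polynomials $u_z$. Taylor's theorem gives, for $x\in\overline Q$,
\[
\Bigl|e^{i\xi\cdot x}-\sum_{z\in G_Q}u_z(x)e^{i\xi\cdot z}\Bigr|\lesssim\min\{1,(\ell_Q|\xi|)^{q+1}\}.
\]
Integrating the square against the spectral density gives $\|\varphi(x)-\sum_zu_z(x)\varphi(z)\|\lesssim\ell_Q^\nu$. Set $A_Q=\ell_Q^{-2\nu}\sum_{z\in G_Q}\varphi(z)\otimes\varphi(z)$. Then $g(x)^2\lesssim\ell_Q^{2\nu}\langle g,(I+A_Q)g\rangle$ for all $g\in\Hk$, so
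\begin{equation}\label{eq:local}
\sigma_A\le C\ell_Q^\nu\ \text{ on }\overline Q\qquad\text{whenever }A\succeq A_Q .
\end{equation}
Build $A=\sum_{Q\in\mathcal T\cup\mathcal P}A_Q$ one rank-one term at a time, with parents before children. Adding the term for $z\in G_Q$ to the current sum $A'$ multiplies $\det(I+A')$ by $1+\ell_Q^{-2\nu}\sigma_{A'}(z)^2$. This factor is at most $2$ for the root. Otherwise it is at most $1+4^\nu C^2$, by \eqref{eq:local} for the parent. Hence $\log\det(I+A)\lesssim1+|\mathcal T|$. Take $C_1=2C$ and apply Proposition \ref{prop:det} with $\kappa=2$.
\end{proof}

Let $N(\beta)$ denote either count \eqref{eq:Nf} or \eqref{eq:NV} with $\beta$ in place of $B$, keeping the target and $\eps$ fixed.

\begin{lemma}\label{lem:count}
The cubes counted by $N(\beta)$ form a tree, and $N(K\beta)\le C_K(1+N(\beta))$ for every $K>0$. For each constant $c\in(0,1]$, some generation contains $M$ cubes counted by $N(cB)$, where $1+N(B)\lesssim(1+M)\log(B/\eps)$.
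\end{lemma}
\begin{proof}
Both defining conditions pass to ancestors, and both imply $\beta\ell_Q^\nu>\eps$. So the counted cubes form a tree, which has $\lesssim\log(B/\eps)$ generations when $\beta\le B$. Choose $j\ge0$ with $2^{j\nu}\ge K$. If a cube of generation at least $j$ is counted by $N(K\beta)$, its $j$-th ancestor is counted by $N(\beta)$. This proves the second claim. The last claim follows from these two by choosing the most populated generation.
\end{proof}

Fix a smooth $\chi\ge0$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. For a cube $Q\subset\X$ with center $z$, let $\chi_Q(x)=\chi((x-z)/\ell_Q)$. Let $3Q$ be the open concentric cube of triple side. Scaling the Sobolev norm gives $\|\chi_Q\|\lesssim\ell_Q^{-\nu}$. We can therefore fix $c_1\in(0,1/2]$ so that
\[
g_Q=42c_1B\ell_Q^\nu\chi_Q\qquad\text{satisfies}\qquad\|g_Q\|\le B/2 .
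\]

\begin{proof}[Proof of Theorem \ref{thm:ucbmatern}(a)]
Take the tree counted by $N_f(4C_1B)$. On each $Q\in\mathcal P$ we have $(\Delta+\eps)/(4B)\ge C_1\ell_Q^\nu$. The first inequality follows from \eqref{eq:ucbN} and Lemmas \ref{lem:tree} and \ref{lem:count}.

For the second, take the $M$ cubes of Lemma \ref{lem:count} with $c=c_1$. For each such $Q$ we have $\max(f+g_Q)>\max f+\eps$, so all $\eps$-optimal points of $f+g_Q$ lie in $3Q$. With the same random seed, the runs of a valid algorithm on $f$ and $f+g_Q$ agree until a query falls in $3Q$. Hence, on $f$, a query or the output lies in $3Q$ with probability at least $3/4$. Each point lies in at most $3^d$ of these sets, so $1+\E T\ge\frac34\,3^{-d}M$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\|V\|\le B/2$. Let $\mathcal Q$ be a finite family of cubes in $\X$ with $\pi(Q)\psi(c_1B\ell_Q^\nu)>\eps^2$. Suppose each point lies in at most $\kappa$ of the sets $3Q$. Then $\OPT(V)\ge|\mathcal Q|/(2\kappa)-1$.
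\end{lemma}
\begin{proof}
Discard the at most $2\kappa$ cubes with $\pi(3Q)>1/2$. For a remaining cube, write $g=g_Q$ and $\delta=d_H(\pi,\pi^{V+g})$. We claim that $\delta>4\eps$.

Suppose not, so that $\delta\le4\eps<1/4$. With $\theta=(\int e^gd\pi)^{-1/2}\le1$, we have $\|\theta e^{g/2}-1\|_{L^2(\pi)}=\sqrt2\delta$. Restricting this norm to the complement of $3Q$ gives $1-\theta\le2\delta\le1/2$. Therefore
\[
\|e^{g/2}-1\|_{L^2(\pi)}\le\theta^{-1}(\sqrt2\delta+1-\theta)\le7\delta\le28\eps .
\]
On the other hand, \eqref{eq:psi1} and \eqref{eq:psi2} give
\[
\|e^{g/2}-1\|^2_{L^2(\pi)}\ge2\pi(Q)\psi(21c_1B\ell_Q^\nu)>2\cdot21^2\eps^2>(28\eps)^2 .
\]
This contradiction proves the claim.

Run a valid algorithm on $V$ and on $V+g$ with the same seed. If it never queries $3Q$, the outputs coincide, and the common output is farther than $2\eps$ from one of the two posteriors. By Markov's inequality this has probability at most $1/4+1/4$. So the run on $V$ queries $3Q$ with probability at least $1/2$. Summing over the cubes gives $\kappa\,\E T\ge(|\mathcal Q|-2\kappa)/2$.
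\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take the tree counted by $N_V(2C_1B)$, and $w$ as in Lemma \ref{lem:tree}. No $Q\in\mathcal P$ is in this tree, so $\int_Q\psi(2Bw)\,d\pi\le\eps^2$. Theorem \ref{thm:tre} and Lemmas \ref{lem:tree} and \ref{lem:count} give
\[
\E T\le\N(w)+4|\mathcal P|\lesssim1+N_V(B).
\]
For the second inequality, apply Lemma \ref{lem:lower} with $\kappa=3^d$ to the $M$ cubes of Lemma \ref{lem:count} with $c=c_1$.

(b) Take the tree $\mathcal T$ counted by $N_V(c_0B)$, with $c_0$ fixed below. By Lemma \ref{lem:count}, it suffices to show $|\mathcal T|\lesssim1+\OPT(V)$, and we may assume $\mathcal T$ is nonempty. For $Q\in\mathcal P$, let $\hat Q\in\mathcal T$ be its parent and set $u=c_0B\ell_{\hat Q}^\nu$.

In both cases of the statement, the oscillation of $V$ on $\hat Q$ is at most $1+C_2u$, with $C_2$ independent of $c_0$. If $\nu<1$ and $\|V\|\le c_0B$, this follows from the embedding in $C^\nu$. In the other case it follows from uniform continuity of $V$. Indeed, every fixed dyadic cube belongs to $\mathcal T$ for small $\eps$, so the cubes of $\mathcal P$ shrink uniformly as $\eps\to0$.

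Let $Q'$ be the concentric third of $Q$. Its side is $\ell_{\hat Q}/6$, so $\pi(Q')\ge6^{-d}e^{-1-C_2u}\pi(\hat Q)$. By \eqref{eq:psi1} and repeated use of \eqref{eq:psi2}, there is a constant $K\ge1$ with $\psi(Ku)\ge6^de^{1+C_2u}\psi(u)$ for all $u\ge0$. Set $c_0=c_1/(6^\nu K)$. Then
\[
\pi(Q')\psi(c_1B\ell_{Q'}^\nu)=\pi(Q')\psi(Ku)\ge\pi(\hat Q)\psi(u)>\eps^2 .
\]
The sets $3Q'$ are disjoint. Lemma \ref{lem:lower} gives $1+\OPT(V)\ge|\mathcal P|/2\ge|\mathcal T|/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The generation of side $\ell$ has at most $\ell^{-d}$ unresolved cubes. Their masses sum to at most one, so for $\ell<h$ their number is also at most
\[
\psi(B\ell^\nu)/\eps^2\le(\ell/h)^{2\nu}h^{-d}.
\]
Summing two geometric series gives $N_V(B)\lesssim h^{-d}$. For the lower bound, take the dyadic side $\ell\in(c_1^{-1/\nu}h,\,2c_1^{-1/\nu}h]$. If $\ell>1$, the claim is trivial. Otherwise apply Lemma \ref{lem:lower} with $V=0$ to all dyadic cubes of side $\ell$.
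\end{proof}

\subsection{Regular Targets}
Throughout this subsection, $\nu>2$. Fix $\alpha\in(2,\min\{\nu,3\})$ and write $D(x)=|x-x^*|$.

\begin{lemma}\label{lem:loglog}
For $\eta>0$ and $0<r\le1/4$, the tolerance $w=\eta(r+D)^2$ satisfies $\N(w)\le C_\eta\log\log(1/r)$.
\end{lemma}
\begin{proof}
Let $E$ be spanned by the representers of the derivatives of order at most two at $x^*$. Taylor's theorem gives $\sigma_E\lesssim D^\alpha$. Fix $\gamma\in(1,\alpha/2)$ and set $\beta=\alpha/2-\gamma>0$.

For $s\le1/2$, take $A=s^{-2\alpha}P_E$, so that $\log\det(I+A)\lesssim\log(1/s)$. On the shell $\{s^\gamma<r+D\le s\}$ we have $\sigma_A\lesssim s^\alpha$ and $w\ge\eta s^{2\gamma}$. Hence $w\ge s^{-\beta}\sigma_A$ there, provided $s\le s_0$ for a small $s_0$ depending on $\eta$. By Proposition \ref{prop:det}, a $w$-independent sequence has a bounded number of points in the shell.

The shells with $s=s_0^{\gamma^j}$, $j\ge0$, cover $\{r+D\le s_0\}$, and $\mathcal O(\log\log(1/r))$ of them are nonempty. Elsewhere $w\ge\eta s_0^2$. There the points of a $w$-independent sequence have $\eta s_0^2$-separated images under $\varphi$, so compactness bounds their number.
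\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ucbmatern}(b) and \ref{thm:regular}]
Set $r=\sqrt{\eps/B}$ for optimization and $r=B^{-1/2}$ for posterior approximation. Let $w=\eta(r+D)^2$.

\emph{Upper bounds.} For $f\in\mathcal R(B)$ and $\eta=\min\{b,1\}/8$, we have $(\Delta+\eps)/(4B)\ge w$. The bound for GP-UCB follows from \eqref{eq:ucbN} and Lemma \ref{lem:loglog}.

For $V\in\mathcal R(B)$, the embedding in $C^2$ gives $V\ge V(x^*)-CBD^2$. So the density of $\pi$ is at most $Cr^{-d}e^{-bD^2/r^2}$. Since $2Bw\le4\eta(1+D^2/r^2)$, the second bound in \eqref{eq:psi1} yields
\begin{equation}\label{eq:gauss}
\int\psi(2Bw)\,d\pi\lesssim\eta^2\qquad\text{for }\eta\le b/8 .
\end{equation}
Theorem \ref{thm:regular}(a) now follows from Theorem \ref{thm:tre} and Lemma \ref{lem:loglog}.

\emph{Adaptive lower bounds.} Let $\ell_1$ be a small constant and $\ell_{j+1}=\ell_j^{\nu+1}$. Let $J$ be maximal with $\ell_{J+1}\ge\sqrt r$, so that $J\asymp\log\log(1/r)$ for small $r$. Let $a_1,\dots,a_J$ be independent, with $a_j$ uniform on the segment $[-\ell_j^\nu,\ell_j^\nu]$ of the first coordinate axis. Let $z_1$ be the center of $\X$ and $z_{j+1}=z_j+a_j$. Let $Q_j$ be the cube with center $z_j$ and side $\ell_j$, so that $3Q_{j+1}\subset Q_j$. Define
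\begin{equation}\label{eq:F}
F(x)=-|x-z_1|^2+2\sum_{j=1}^Ja_j\cdot(x-z_j)\,\chi_{Q_j}(x).
\end{equation}
By scaling, the $j$-th summand has norm $\lesssim|a_j|\ell_j^{1-\nu}$ and Hessian $\lesssim|a_j|/\ell_j$. Hence $\|F\|\lesssim1$, and $\nabla^2F\preceq-I$ if $\ell_1$ is small. On $Q_J$, the function $F$ equals $-|x-z_{J+1}|^2$ plus a constant. So the target $2bBF$ belongs to $\mathcal R(B)$, with $x^*=z_{J+1}$, provided $b$ is small.

Append one last query to a valid algorithm: its output point for optimization, or a draw from its output for posterior approximation. For small $r$, this query lies in $Q_{J+1}$ with probability at least $3/4$. For optimization this holds because $\eps$-optimal points have $D\le r/\sqrt b$. For posterior approximation it holds because $\pi(Q_{J+1})\to1$ and the expected total variation error is at most $\sqrt2\eps<1/8$.

Outside $3Q_j$, the target depends only on $a_1,\dots,a_{j-1}$. Given these and the random seed, the first query in $3Q_j$, if there is one, is therefore determined. It lies in $3Q_{j+1}$ with probability at most $3\ell_{j+1}/(2\ell_j^\nu)=3\ell_j/2$. These probabilities sum to at most $1/4$ if $\ell_1$ is small. So with probability at least $1/2$, the sets $3Q_1,\dots,3Q_{J+1}$ are first entered at $J+1$ distinct queries. Thus $\E T\ge J/2$ on average over the targets. This proves the lower bound in Theorem \ref{thm:ucbmatern}(b), and Theorem \ref{thm:regular}(b).

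\emph{Non-adaptive designs.} Define $\ell$ by $\ell^{\nu-1}=Kr$, with $K$ a large constant. Choose $\asymp\ell^{-d}$ cubes $Q$ of side $\ell$, with centers in $[1/3,2/3]^d$ and with the sets $3Q$ disjoint. For each of them, use \eqref{eq:F} with $J=1$, $Q_1=Q$ and $z_1$ the center of $Q$. Take either $a_1=0$ or $|a_1|=\ell^{\nu-1}$.

For large $B$, the two targets $2bBF$ lie in $\mathcal R(B)$ and agree outside $3Q$. Their posteriors have Gaussian tails of width $\mathcal O(r)$ around points at distance $Kr$. So their Hellinger distance exceeds $1/4$ if $K$ is large. As in Lemma \ref{lem:lower}, a valid algorithm must query $3Q$ with probability at least $1/2$. The law of its design does not depend on the target, so this holds for all the cubes at once. Hence $\E T\gtrsim\ell^{-d}\asymp B^{d/(2\nu-2)}$, which is (c).

\emph{Bounded benchmark.} Fix $V\in\mathcal R(B)$. Take the $3^d$ points $x^*+r\{-1,0,1\}^d$, together with a fixed grid fine enough that the standard deviation is at most $\delta$ everywhere. Let $g$ vanish at all these points, with $\|g\|\le1$.

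The quadratic Taylor polynomial of $g$ at $x^*$ is $\lesssim r^\alpha$ in absolute value on the small grid. It is therefore $\lesssim r^\alpha(1+D/r)^2$ everywhere, and so
\[
|g|\le\min\{\delta,\,C(r+D)^\alpha\}\lesssim\delta^{1-2/\alpha}(r+D)^2 .
\]
Choose $\eta$ so that the integral in \eqref{eq:gauss} is at most $\eps^2$, and then $\delta$ so that $|g|\le w$. Neither choice depends on $B$. Every $W$ with $\|W\|\le B$ that agrees with $V$ on the design has $|W-V|\le2Bw$. By \eqref{eq:kl}, it satisfies $\KL(\pi\,\|\,\pi^W)\le\eps^2$.

Consider the algorithm that evaluates this design, outputs $\pi$ if the values agree with those of $V$, and runs GP-TRE otherwise. It is valid and has bounded cost on $V$. This proves (d).
\end{proof}

\end{document}
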